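# Amortized Neural Operators for Control among Gaussian Obstacles: A Scaling Law That Improves with Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-supervised neural operator learns to map an environment to an open-loop control by minimizing the control cost itself. The bound of Xu, Han and Lai for this method deteriorates exponentially with the intrinsic dimension $k$ of the environment. We ask whether this price is really paid on their main benchmark, navigation among Gaussian bumps in $\mathbb R^D$. For bumps of bounded total height, we find that high dimension helps. With networks of size $K\ge\mathrm{poly}(k)$ and $\mathrm{poly}(K)$ samples, the excess risk is $O\big(D^{-1}\sqrt{\log(k\log K)/\log K}\big)$. This holds for every distribution of tasks and every number of bumps, with no regularity assumption on the optimal control. Under the nonuniform exponential time hypothesis, the worst-case excess risk is at least $D^{-1}(\log K)^{-1-o(1)}$ until $K$ is nearly exponential in $D$. The curse of dimensionality is therefore transient. The size needed for accuracy $\varepsilon$ grows almost exponentially with $D$ up to $D\approx\varepsilon^{-1/2}$, and it is polynomial again once $D\gtrsim 1/\varepsilon$.

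## 1 Introduction

A controller that meets a new arrangement of obstacles on every run cannot always afford to solve a nonconvex problem each time. Amortization moves this work offline, by training one network to return a control for any environment. Its value depends on how the network and the training set must grow as the environments become richer.

Xu, Han and Lai [1] train such a network without labels. They prove an excess risk of order $n^{-\beta/(d+k+2\beta)}$, up to logarithms, from $n$ tasks. Here $d$ and $k$ are the intrinsic dimensions of the initial states and the environments, and the optimal control is assumed to be $\beta$-Hölder in the task. They interpret the exponent as an unavoidable curse of intrinsic dimension. Their leading example is a mixture of $N_b$ Gaussian bumps in $\mathbb R^D$, for which $k$ is of order $DN_b$.

An upper bound leaves open what this example actually costs. Moreover, the regularity assumption can fail on it, because the optimal control jumps when the best route changes sides of a bump. We therefore ask:

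> *What accuracy can a neural operator of a given size reach among Gaussian bumps, when the dimension and the number of bumps are both large?*

For networks of polynomial size the answer is $1/D$, up to logarithmic factors. A path in high dimension has many directions in which to make a detour, and bumps of bounded total height cannot obstruct them all. The problem then lies within $O(1/D)$ of a convex one. What remains is hard, and each constant-factor gain costs a power of the network size in our bounds.

### 1.1 Problem Setup

We consider the Gaussian-bump problem of [1, Section 6.1], with time rescaled to $[0,1]$:

$$
J_\omega(u)=\int_0^1\Big(\tfrac12|u(t)|^2+B(t,x(t))\Big)dt+w|x(1)|^2,\qquad \dot x=u,\quad x(0)=x_0\in\mathbb R^D,
$$

$$
B(t,x)=\sum_{j=1}^{N_b}a_j\exp\Big(-\frac{|x-c_j-tc_j'|^2}{2\sigma_j^2}\Big).
$$

The terminal weight $w>0$ is a fixed rational number. Bump $j$ has peak height $a_j\ge0$, width $\sigma_j$, initial center $c_j$ and velocity $c_j'$. We write $H=\sum_ja_j$ for the total height. The environment has $k=(2D+2)N_b$ parameters, and a *task* $\omega$ consists of these parameters and $x_0$. The *regret* of a control $u$ is $J_\omega(u)-\min J_\omega$.

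For a distribution $\nu$ of tasks and an operator $\mathcal G$ from tasks to controls, put

$$
\mathcal R(\mathcal G)=\mathbb E_{\omega\sim\nu}\,J_\omega(\mathcal G(\omega)),\qquad \mathcal R^*=\mathbb E_{\omega\sim\nu}\min J_\omega .
$$

Given independent tasks $\Gamma=(\omega_1,\dots,\omega_n)$, self-supervised training returns a minimizer $\mathcal G_\Gamma$ of $\frac1n\sum_iJ_{\omega_i}(\mathcal G(\omega_i))$ over a class of networks.

**Major Contributions.**

- *Near-convexity.* The optimal cost exceeds that of a convex relaxation by at most $H/(2D)$, whatever the number, widths and positions of the bumps (Theorem 1).
- *An approximation scheme below the relaxation gap.* For every integer $R\ge2$, regret $O(1/(DR))$ is attainable in time $(kR)^{O(R^2)}$ (Proposition 1).
- *A scaling law.* The trained operator has an excess risk in which $D$ appears in the denominator and $k$ only inside a logarithm (Theorem 2).
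- *A lower bound.* Under standard complexity assumptions, the power of $D$ is optimal and the logarithmic dependence on model size is unavoidable (Theorem 3).

### 1.2 Structure of the Paper

Section 2 presents the relaxation and outlines the solver that our networks emulate. Section 3 states the scaling law. Sections 4 and 5 prove its upper and lower halves, and Section 6 discusses earlier work.

## 2 Methodology

We first enlarge the state space by one coordinate and measure the effect on the cost. We then describe a solver built on this relaxation.

### 2.1 One Extra Dimension

Without obstacles, the optimal path is $\bar x(t)=(1-\frac{2w}{1+2w}t)x_0$. Put $b_j(t)=\bar x(t)-c_j-tc'_j$. Let $\mathcal V^p$ be the Hilbert space of $H^1$ paths $\xi:[0,1]\to\mathbb R^p$ with $\xi(0)=0$, normed by

$$
\|\xi\|^2=\int_0^1|\dot\xi|^2dt+2w|\xi(1)|^2 .
$$

Note that $\sup_t|\xi(t)|\le\|\xi\|$. For $p\ge D$, pad $b_j$ with zeros and define

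$$
B_j^\xi(t)=a_j\exp\Big(-\frac{|\xi(t)+b_j(t)|^2}{2\sigma_j^2}\Big),\qquad
F(\xi)=\tfrac12\|\xi\|^2+\sum_j\int_0^1B_j^\xi\,dt .
$$

For $p=D$, the cost of the path $\bar x+\xi$ is $F(\xi)$ plus a constant, because $\bar x$ minimizes the quadratic part of $J_\omega$. Let $F_*$ and $F^\uparrow$ be the minima of $F$ on $\mathcal V^D$ and $\mathcal V^{D+1}$. Both are attained, by the direct method. We write $e_1,\dots,e_D$ for the standard basis of $\mathbb R^D$.

**Theorem 1 (Relaxation gap).** *The following hold for every task.*

*(a) $F\ge F^\uparrow$ on $\mathcal V^p$ for every $p\ge D$.*

*(b) For $(\xi,z)\in\mathcal V^D\times\mathcal V^1$, the mean of $F$ over the $2D$ paths $\xi\pm ze_i$ is at most $F(\xi,z)+H/(2D)$. In particular,*

$$
0\le F_*-F^\uparrow\le \frac H{2D}.
$$

*(c) For $\xi,\zeta\in\mathcal V^{D+1}$,*

$$
\sum_j\int_0^1\Big(\sqrt{B_j^\xi}-\sqrt{B_j^{\zeta}}\Big)^2dt\le F(\xi)+F(\zeta)-2F^\uparrow .
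$$

*Proof.* (a) Replace the last $p-D$ coordinates of a path by their Euclidean norm. This preserves each $B_j^\xi$ and does not increase $\|\xi\|$.

(b) The mean of $\|\xi\pm ze_i\|^2$ is $\|\xi\|^2+\|z\|^2$. Fix $j$ and $t$, and put $y=(\xi+b_j)/\sigma_j$ and $s=z/\sigma_j$. The mean value of bump $j$ exceeds its value on $(\xi,z)$ by

$$
\frac{a_j}{D}\,e^{-(|y|^2+s^2)/2}\sum_{i=1}^D\big(\cosh(sy_i)-1\big).
$$

Comparing power series, the sum is at most $\cosh(|s||y|)-1\le\frac12e^{(|y|^2+s^2)/2}$. The excess is therefore at most $a_j/(2D)$. Sum over $j$ and integrate.

(c) Let $\eta=(\frac{\xi+\zeta}2,\frac{\xi-\zeta}2)\in\mathcal V^{2D+2}$. The parallelogram law gives $\|\eta\|^2=\frac12(\|\xi\|^2+\|\zeta\|^2)$ and $B_j^\eta=(B_j^\xi B_j^\zeta)^{1/2}$. The left side of (c) thus equals $F(\xi)+F(\zeta)-2F(\eta)$, and (a) applies to $\eta$. ∎

### 2.2 The Solver

The problem on $\mathcal V^{D+1}$ is a convex program in other variables (Lemma 2). Part (b) therefore already gives an efficient method with regret close to $H/(2D)$.

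Part (c) lets us go further. It says that a relaxed solution predicts, to within $O(D^{-1/2})$, how strongly the true optimal path meets the bumps. After a limited search, the only remaining unknown is the direction of the initial velocity.

**Algorithm 1** (accuracy parameter $R\ge2$).

1. Solve the problem on $\mathcal V^{D+1}$ to accuracy $1/D$ (Lemma 2).
2. Use the solution to list pairs $(y,r)\in\mathcal V^D\times\mathcal V^1$ such that some path $y+r\theta$, with $\theta\in\mathbb R^D$ a unit vector, is nearly optimal (Lemma 3).
3. For each pair, minimize $F(y+r\theta)$ over the unit sphere to accuracy $O(1/(DR))$ (Lemma 4).
4. Return the control of the best path found.

The solver serves to show that a good network exists. The training procedure is that of [1].

## 3 Scaling Law of Generalization Error

We hold the physical scales fixed and let $D$ and $N_b$ be arbitrary.

**Assumption 1 (Bounded tasks).** For a fixed $A\ge1$, every task satisfies $H\le A$, $\;A^{-1}\le\sigma_j\le A$, and $|x_0|,|c_j|,|c_j'|\le A$.

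Under this normalization the obstacles matter in every dimension: ignoring a single bump can incur regret of order one. From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend on $A$ and $w$, but not on $D$, $N_b$ or $\nu$.

**Definition 1 (Networks of size $K$).** The class $\mathscr G_K$ consists of maps $(\omega,t)\mapsto\mathcal G(\omega)(t)\in\mathbb R^D$ whose components are ReLU networks. Each component has depth, width, number of nonzero parameters and supremum norm at most $K$, and its parameters have magnitude at most $2^K$. We put

$$
\mathcal E(K)=\sup_\nu\ \min_{\mathcal G\in\mathscr G_K}\big(\mathcal R(\mathcal G)-\mathcal R^*\big),
$$

where $\nu$ ranges over distributions satisfying Assumption 1, with $D$ and $N_b$ given.

This is the hypothesis class of [1, Theorem 2], with its parameters tied to one number.

**Theorem 2 (Generalization error).** *Under Assumption 1, let $K\ge k^C$ and $n\ge K^8$. For every $\nu$, the empirical minimizer over $\mathscr G_K$ satisfies*

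$$
\mathbb E_\Gamma\big[\mathcal R(\mathcal G_\Gamma)-\mathcal R^*\big]\le C\min\left\{\frac1D\sqrt{\frac{\log(k\log K)}{\log K}},\ \ K^{-c/D}\right\}.
$$

*The same bound holds for $\mathcal E(K)$.*

The first term is the main result. The second comes from an elementary shooting argument and takes over when $K$ is more than exponential in $D$. The number of bumps enters neither exponent.

Since the cost is known, a learner with unlimited computation needs no samples at all. A lower bound must therefore concern computational resources, and ours concerns model size. We use the circuit version of the exponential time hypothesis [2].

**Assumption 2 (Nonuniform ETH).** There is $c_0>0$ such that, for all large $\ell$, every Boolean circuit deciding satisfiability of 3-CNF formulas with $\ell$ clauses has size at least $2^{c_0\ell}$.

**Theorem 3 (Lower bound).** *Let $A$ exceed a constant depending on $w$.*

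*(a) Under Assumption 2, if $D\ge C$, $N_b\ge4D$, $K\ge k$ and $\log K\,(\log\log K)^C\le D$, then*

$$
\mathcal E(K)\ge\frac1{D\,\log K\,(\log\log K)^C}.
$$

*Here $C$ may also depend on $c_0$.*

*(b) Let $N_b=4D$. If there are constants $p,\delta>0$ with $\mathcal E(D^p)\le D^{-1-\delta}$ for all large $D$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Both parts hold already for stationary bumps of unit width and a fixed initial state.*

**Corollary 1 (A transient curse).** *For $0<\varepsilon\le\frac12$, let $K_\varepsilon$ be the least $K\ge k$ with $\mathcal E(K)\le\varepsilon$. Then*

$$
\log K_\varepsilon\le C\min\Big\{D,\ 1+\frac1{(D\varepsilon)^2}\Big\}\log\frac k\varepsilon .
$$

*Under Assumption 2, with $A$, $D$ and $N_b$ as in Theorem 3(a),*

$$
\log K_\varepsilon\,(\log\log K_\varepsilon)^C\ge\min\Big\{D,\ \frac1{D\varepsilon}\Big\}.
$$

For example, take $N_b=4D$. At $D\approx\varepsilon^{-1/2}$ the required size is at least $\exp(\varepsilon^{-1/2+o(1)})$. At $D\approx\varepsilon^{-1}$, where the intrinsic dimension is much larger, it is polynomial in $1/\varepsilon$. Embedding a hard task in a larger space does not keep it hard, because the path can use the new directions.

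## 4 Proof of Main Theorem

We bound the approximation error by analyzing Algorithm 1 and converting it into a network. We then bound the statistical error and combine the two.

The algorithms below act on tasks whose entries have logarithmically many bits. They use Riemann sums, Euler steps, approximate eigendecompositions and the ellipsoid method [3]. The last minimizes a Lipschitz convex function, in polynomial time, over a bounded convex set that has a separation oracle and contains a ball of inverse-polynomial radius. Each operation can be done to any inverse-polynomial accuracy in polynomial time. Such errors are absorbed by the estimates, and we do not display them.

### 4.1 Reduction to a Sphere

For a path $\xi$, define

$$
\Lambda^\xi=\sum_j\sigma_j^{-2}B_j^\xi,\qquad f^\xi=\sum_j\sigma_j^{-2}B_j^\xi\,b_j .
$$

**Lemma 1 (Minimizers).** *Let $\xi$ minimize $F$ on $\mathcal V^p$, where $p\in\{D,D+1\}$. Then*

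$$
-\ddot\xi=\Lambda^\xi\xi+f^\xi, \tag{1}
$$

*and $|\xi|,|\dot\xi|,|\ddot\xi|\le C$. For every $\zeta\in\mathcal V^p$,*

$$
F(\zeta)\le F(\xi)+C\|\zeta-\xi\|^2. \tag{2}
$$

*For every $M$, the function $(\Lambda^\xi,f^\xi)$ is uniformly within $Ce^{-cM}$ of a polynomial in $t$ of degree at most $M$.*

*Proof.* Equation (1) is the Euler–Lagrange equation. We have $\|\xi\|^2\le2F(0)\le2A$. This bounds $\xi$, then $\ddot\xi$ by (1), and then $\dot\xi$. The Hessian of bump $j$ has norm at most $a_j/\sigma_j^2$. Hence $F$ has a $C$-Lipschitz gradient, which vanishes at $\xi$, and (2) follows.

Extend the right side of (1) to complex $t$ and $\xi$ by reading $|y|^2$ as $\sum_iy_i^2$. On Euclidean balls of radius $C$, this entire function is bounded and Lipschitz with constants independent of $D$ and $N_b$. Picard iteration extends $\xi$, and hence $(\Lambda^\xi,f^\xi)$, to a holomorphic function bounded by $C$ on the $c$-neighborhood of $[0,1]$. The Chebyshev truncations of such a scalar function have error $Ce^{-cM}$ [4, Theorem 8.2]. Truncation is linear, so applying this to every unit linear functional gives the vector bound. ∎

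**Lemma 2 (Solving the relaxation).** *In time $(k/\varepsilon)^C$ one can compute $\xi^\circ\in\mathcal V^{D+1}$ with $F(\xi^\circ)\le F^\uparrow+\varepsilon$.*

*Proof.* By Lemma 1, linear interpolation of a minimizer on $M=\lceil C/\varepsilon\rceil$ equal steps raises its cost by at most $\varepsilon/2$. Let $\phi=(\phi_1,\dots,\phi_M)^\top$ be an orthonormal basis of the piecewise linear paths in $\mathcal V^1$. For $X\in\mathbb R^{D\times M}$ and symmetric $Y\succeq X^\top X$, put

$$
\Phi(X,Y)=\tfrac12\operatorname{tr}Y+\sum_ja_j\int_0^1\exp\Big(-\frac{\phi^\top Y\phi+2\langle b_j,X\phi\rangle+|b_j|^2}{2\sigma_j^2}\Big)dt .
$$

The exponents are affine in $(X,Y)$, so $\Phi$ is convex. Also $\Phi(X,Y)=F(X\phi,Z\phi)$ whenever $Z^\top Z=Y-X^\top X$. Minimize $\Phi$ to accuracy $\varepsilon/2$ on the convex set $\{Y\succeq X^\top X,\ \operatorname{tr}Y\le C\}$, which contains the point representing the interpolant. Return $\xi^\circ=(X\phi,|Z\phi|)$. As in Theorem 1(a), its cost is at most $\Phi(X,Y)$. ∎

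**Lemma 3 (One unknown direction).** *For an integer $R\ge2$, one can list in time $(kR)^{CR^2}$ pairs $(y,r)\in\mathcal V^D\times\mathcal V^1$, each with $H^2$ norm at most $C$, such that for one of them*

$$
\min_{|\theta|=1}F(y+r\theta)\le F_*+\frac C{DR}.
$$

*Proof.* Put $\delta=(DR)^{-1/2}$. Let $\xi^*$ minimize $F$ on $\mathcal V^D$, and compute $\xi^\circ$ from Lemma 2 with $\varepsilon=1/D$. We mark quantities attached to these paths by $*$ and $\circ$. Theorem 1(b) and (c) give

$$
\int_0^1h(t)^2dt\le\frac CD,\qquad\text{where } h^2=\sum_j\Big(\sqrt{B_j^*}-\sqrt{B_j^\circ}\Big)^2 .
$$

*Step 1: the error in the force is nearly low-dimensional.* Define

$$
\Sigma=\sum_ja_j\sigma_j^{-4}\big(b_j(0)b_j(0)^\top+b_j(1)b_j(1)^\top\big),
$$

so that $\operatorname{tr}\Sigma\le C$. Each $b_j$ is affine in $t$, and $\sqrt{B_j^*}+\sqrt{B_j^\circ}\le2\sqrt{a_j}$. Cauchy–Schwarz therefore gives, for $v\in\mathbb R^D$,

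$$
|\Lambda^*-\Lambda^\circ|\le Ch,\qquad \langle v,f^*-f^\circ\rangle^2\le4h^2\,v^\top\Sigma v .
$$

Let $E$ be spanned by the leading $\min(R,D)$ eigenvectors of $\Sigma$, and let $P_E$ be the orthogonal projection onto it. Then $v^\top\Sigma v\le C|v|^2/R$ on $E^\perp$. Hence

$$
\|(\Lambda^*,P_Ef^*)-(\Lambda^\circ,P_Ef^\circ)\|_{L^2}\le CD^{-1/2},\qquad \|P_{E^\perp}(f^*-f^\circ)\|_{L^2}\le C\delta. \tag{3}
$$

*Step 2: enumeration.* Let $\Pi$ be the $L^2$ projection onto $(\mathbb R\times E)$-valued polynomials of degree at most $M=\lceil C\log(DR)\rceil$. By Lemma 1, $\Pi(\Lambda^*,P_Ef^*)$ is within $\delta$ of $(\Lambda^*,P_Ef^*)$. By (3), it lies in the ball of radius $CD^{-1/2}$ about the known point $\Pi(\Lambda^\circ,P_Ef^\circ)$.

This ball has dimension at most $(M+1)(R+1)$. A cubic lattice in orthonormal coordinates gives a $\delta$-net of it of size

$$
(C\sqrt R)^{(M+1)(R+1)}\le(DR)^{CR^2}.
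$$

For each net point $(\Lambda,f_E)$, put $f=f_E+P_{E^\perp}f^\circ$. All these pairs $(\Lambda,f)$ have $L^2$ norm at most $C$, and one of them is within $C\delta$ of $(\Lambda^*,f^*)$.

*Step 3: integration.* For each pair, solve

$$
-\ddot y=\Lambda y+f,\quad y(0)=\dot y(0)=0;\qquad -\ddot r_0=\Lambda r_0,\quad r_0(0)=0,\ \dot r_0(0)=1 .
$$

Grönwall's inequality bounds both solutions in $H^2$. Because $\Lambda$ is a scalar, the path $\zeta=\xi^*-y-r_0\,\dot\xi^*(0)$ has zero initial position and velocity and satisfies

$$
-\ddot\zeta=\Lambda\zeta+(\Lambda^*-\Lambda)\xi^*+(f^*-f).
$$

For the good pair, Grönwall's inequality gives $\|\zeta\|\le C\delta$.

List $(y,\rho r_0)$ for every multiple $\rho$ of $\delta$ in $[0,C]$. One such $\rho$ is within $\delta$ of $|\dot\xi^*(0)|$. For it, some unit vector $\theta$ satisfies $\|y+\rho r_0\theta-\xi^*\|\le C\delta$. Now apply (2). ∎

### 4.2 Optimization on the Sphere

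Relaxing the sphere to the ball can lose an amount of order $1/D$. We recover most of it by charging the correct price for unused length. That price is a low eigenvalue of the Hessian.

**Lemma 4 (Sphere problem).** *Let*

$$
\Psi(v)=\langle g,v\rangle+\sum_{\alpha=1}^N\pi_\alpha e^{\langle p_\alpha,v\rangle},\qquad v\in\mathbb R^D,
$$

*where $\pi_\alpha\ge0$ and $|g|$, $|p_\alpha|$, $\sum_\alpha\pi_\alpha$ are at most a constant $C_0\ge1$. For an integer $R\ge2$, one can find in time $(NDR)^{CR^2}$ a unit vector $\theta$ with*

$$
\Psi(\theta)\le\min_{|v|=1}\Psi(v)+\frac C{DR}.
$$

*Here $C$ depends only on $C_0$.*

*Proof.* If $D\le2R$, search a $1/(DR)$-net of the sphere. Otherwise, let $\theta^*$ be a minimizer. We make two guesses about $\theta^*$. The algorithm tries every value of both and keeps the best unit vector produced, so it suffices to analyze the correct guesses.

*Step 1: guess the Hessian.* Start from $v_0=0$. While some $\alpha$ has $|\langle p_\alpha,\theta^*-v_0\rangle|>1/R$, add $\pm p_\alpha/(RC_0^2)$ to $v_0$, using the sign of that inner product. Each step lowers $|\theta^*-v_0|^2$ by at least $(RC_0)^{-2}$. The process therefore stops within $R^2C_0^2$ steps, with

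$$
|v_0|\le2,\qquad|\langle p_\alpha,\theta^*-v_0\rangle|\le1/R\quad\text{for all }\alpha .
$$

There are at most $(2N+1)^{R^2C_0^2}$ possible values of $v_0$.

Let $S=\nabla^2\Psi(v_0)$, so $S\succeq0$ and $\operatorname{tr}S\le C$. From its $R$ lowest eigenvectors, compute a subspace $L$ of dimension $R$ and a number $\kappa\ge0$ such that

$$
v^\top Sv\ge\kappa|v|^2\ \text{ on }L^\perp,\qquad v^\top Sv\le\Big(\kappa+\frac1{DR}\Big)|v|^2\ \text{ on }L .
$$

Then $\kappa\le\operatorname{tr}S/(D-R)\le C/D$.

*Step 2: guess the component in $L$.* Put $\eta=1/(4C_0DR)$. Guess a point $l\in L$ within $\eta$ of $(1-2\eta)P_L\theta^*$, from a net of size $(CDR)^R$. Consider the convex set

$$
U=\{v:\ |v|\le1,\ \ P_Lv=l,\ \ |\langle p_\alpha,v-v_0\rangle|\le2/R\ \text{ for all }\alpha\}.
$$

The point $v'=l+(1-2\eta)P_{L^\perp}\theta^*$ is within $3\eta$ of $\theta^*$, and $U$ contains the ball of radius $\eta$ about $v'$ in $l+L^\perp$. On $U$ we have

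$$
e^{-2/R}S\preceq\nabla^2\Psi\preceq e^{2/R}S. \tag{4}
$$

Since $U\subset l+L^\perp$, the function

$$
\widetilde\Psi(v)=\Psi(v)+\tfrac12e^{-2/R}\kappa\,(1-|v|^2)
$$

is convex on $U$. It agrees with $\Psi$ on the sphere. Minimizing it over $U$ gives $\hat v\in U$ with

$$
\widetilde\Psi(\hat v)\le\widetilde\Psi(v')+\eta\le\Psi(\theta^*)+\frac C{DR}. \tag{5}
$$

*Step 3: return to the sphere.* Put $z^2=1-|\hat v|^2$, and choose orthonormal vectors $o_1,\dots,o_{R-1}$ in $L\cap\hat v^\perp$. For independent uniform signs $s_i$, the vector

$$
\theta=\hat v+\frac z{\sqrt{R-1}}\sum_is_io_i
$$

has unit length. Since $\cosh x\le e^{x^2/2}$,

$$
\mathbb E\,e^{\langle p_\alpha,\theta-\hat v\rangle}\le e^{\tau_\alpha},\qquad \tau_\alpha=\frac{z^2}{2(R-1)}\sum_i\langle p_\alpha,o_i\rangle^2\le\frac CR .
$$

Thus $e^{\tau_\alpha}-1\le(1+C/R)\tau_\alpha$. Summing over $\alpha$ and using (4),

$$
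\mathbb E\Psi(\theta)-\Psi(\hat v)\le\Big(1+\frac CR\Big)\frac{z^2}{2(R-1)}\sum_io_i^\top\nabla^2\Psi(\hat v)\,o_i\le\Big(1+\frac CR\Big)\Big(\kappa+\frac1{DR}\Big)\frac{z^2}2 .
$$

The right side exceeds the charge $\frac12e^{-2/R}\kappa z^2$ by at most $C\kappa/R+C/(DR)$. As $\kappa\le C/D$, inequality (5) gives $\mathbb E\Psi(\theta)\le\Psi(\theta^*)+C/(DR)$. Try all $2^{R-1}$ choices of signs. ∎

**Proposition 1 (Solvers).** *Under Assumption 1, a control that is bounded by $C$ and piecewise constant on a fixed uniform grid can be computed*

*(a) with regret at most $C/(DR)$ in time $(kR)^{CR^2}$, for every integer $R\ge2$;*

*(b) with regret at most $C\varepsilon$ in time $(k\varepsilon^{-D})^C$, for every $0<\varepsilon\le\frac12$.*

*Proof.* (a) For a pair from Lemma 3 and $|\theta|=1$,

$$
F(y+r\theta)=\text{const}+\langle g,\theta\rangle+\sum_j\int_0^1\pi_j(t)\,e^{\langle p_j(t),\theta\rangle}dt .
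$$

Here $|g|\le C$, $\;p_j=-r(y+b_j)/\sigma_j^2$, and $\pi_j=a_j\exp(-(|y+b_j|^2+r^2)/(2\sigma_j^2))$. The paths $y$ and $r$ are $C$-Lipschitz. A Riemann sum with $DR$ nodes therefore has error at most $C/(DR)$, uniformly in $\theta$.

Apply Lemma 4 with $N=N_bDR$ to each pair, and keep the best path. It is bounded in $H^2$, so linear interpolation on $DR$ steps changes its cost by at most $C/(DR)$. Add $\bar x$ and differentiate to obtain the control.

(b) Integrate the nonlinear equation (1) from each initial velocity in an $\varepsilon$-net of the ball of radius $C$. By Grönwall's inequality, one of these $(C/\varepsilon)^D$ solutions is within $C\varepsilon$ of $\xi^*$. Interpolate and keep the best. ∎

### 4.3 Approximation Error

The solvers are discontinuous in the task, whereas networks are continuous. We place the discontinuities where $\nu$ has little mass.

**Lemma 5 (Emulation).** *Suppose a solver from Proposition 1, for tasks with bound $2A$, has regret at most $\varepsilon$ and running time at most $\tau$, where $\tau\ge k+1/\varepsilon$. Then $\mathcal E(\tau^C)\le C\varepsilon$.*

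*Proof.* We may assume $\varepsilon\le1$, since the zero control has regret at most $C$. Let $\eta$ be a power of two of order $c\varepsilon/k^3$. For a shift $s\in[0,1)$, round each of the at most $2k$ task coordinates by $x\mapsto\eta\lfloor x/\eta+s\rfloor$. The rounded task satisfies Assumption 1 with $2A$. Rounding changes the cost of every control bounded by $C$ by at most $Ck\eta$. The solver's output for the rounded task thus has regret at most $C\varepsilon$ on the original one.

The first layers of the network compare each coordinate with its $O(1/\eta)$ rounding thresholds, using ReLU ramps of width $\eta^2$. Averaging over $s$ shows that, for some $s$, the $\nu$-probability that any coordinate lies inside a ramp is at most $2k\eta$. Fix this $s$. Compare $t$ with the nodes of the time grid in the same way, using ramps of total length $\eta^2$.

Outside the ramps, these comparisons are exact bits. A Boolean circuit of size $\tau^C$ computes from them the solver's control at time $t$. Each gate is a ReLU unit, since $\operatorname{NAND}(a,b)=1-\operatorname{ReLU}(a+b-1)$. The last layers convert the output bits to numbers and clip them to $[-C,C]$.

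The exceptional times change the control by at most $C\sqrt D\,\eta$ in $L^2$. The exceptional tasks have regret at most $CD$. Both contribute at most $C\varepsilon$ to the risk. ∎

### 4.4 Statistical Error

**Lemma 6.** *If $K\ge k$ and $n\ge K^8$, then $\mathbb E_\Gamma[\mathcal R(\mathcal G_\Gamma)-\mathcal R^*]\le2\mathcal E(K)+C/K$.*

*Proof.* Let $Q(\mathcal G)$ and $Q_n(\mathcal G)$ be the population and empirical mean regret. Subtracting $\min J_\omega$ does not change the empirical minimizer, so $\mathcal G_\Gamma$ minimizes $Q_n$.

On $\mathscr G_K$ the regret lies in $[0,V]$ with $V=CDK^2$, and it is $V$-Lipschitz in the supremum norm of the outputs. Each component has at most $K^{CK}$ sparsity patterns, and on each pattern its output is $2^{CK^2}$-Lipschitz in the parameters. Hence $\mathscr G_K$ has a $1/n$-net $\mathcal N$ with $\log|\mathcal N|\le CDK(K^2+\log n)$.

Put $\lambda=1-1/e>\frac12$. Since $e^{-x}\le1-\lambda x$ on $[0,1]$, every fixed network satisfies $\mathbb E\exp\big(\frac nV(\lambda Q-Q_n)\big)\le1$. Jensen's inequality gives $\mathbb E\max_{\mathcal N}(\lambda Q-Q_n)\le V\log|\mathcal N|/n$. Also $\mathbb E\,Q_n(\mathcal G_\Gamma)\le\min Q\le\mathcal E(K)$. Therefore

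$$
\lambda\,\mathbb E\,Q(\mathcal G_\Gamma)\le\mathcal E(K)+\frac{CD^2K^3(K^2+\log n)}n .
$$

The last term is at most $C/K$, because $D\le K$ and $n\ge K^8$. ∎

### 4.5 Proof of Theorem 2

Proposition 1 and Lemma 5 give a constant $C_1$ such that

$$
\mathcal E\big((kR)^{C_1R^2}\big)\le\frac C{DR},\qquad \mathcal E\big((k\varepsilon^{-D})^{C_1}\big)\le C\varepsilon. \tag{6}
$$

Take $R=\lfloor c\sqrt{\log K/\log(k\log K)}\rfloor$ with $c$ small. Then $(kR)^{C_1R^2}\le K$, and $R\ge2$ once $K\ge k^C$. This proves the first bound on $\mathcal E(K)$.

For the second, take $\varepsilon=K^{-1/(2C_1D)}$. If $\varepsilon\le\frac12$, then (6) applies, since $k^{C_1}\le\sqrt K$. Otherwise the bound is trivial.

Lemma 6 transfers both bounds to $\mathcal G_\Gamma$, and each of them absorbs the term $C/K$. ∎

The upper bound in Corollary 1 also follows from (6). Take $R=2+\lceil C/(D\varepsilon)\rceil$ in the first inequality, and replace $\varepsilon$ by $\varepsilon/C$ in the second.

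## 5 Proof of the Lower Bound

We place a cluster of bumps around the initial state, so that every good path must leave it. The cheapest exit directions will be the sign vectors that satisfy a given formula.

We use the following consequence of Dinur's quasilinear PCP theorem [5] and the bounded-occurrence reduction of [6]. A common output length is obtained by padding with disjoint copies and trivially satisfiable clauses.

**PCP theorem.** *There are constants $\gamma>0$ and $\Delta,C\ge1$, and a polynomial-time map with the following properties for large $\ell$. It sends 3-CNF formulas with $\ell$ clauses to formulas with $q(\ell)$ clauses, where $\ell\le q(\ell)\le\ell(\log\ell)^C$. Each output clause has three literals, and each variable occurs at most $\Delta$ times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $\gamma q(\ell)$ output clauses.*

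### 5.1 Encoding a Formula

Let $\varphi$ be a formula of this output type with $q$ clauses, where $q$ exceeds a large constant. Put $m=6q$ and suppose $D\ge m$. Divide the first $m$ coordinates of $\mathbb R^D$ into three groups:

- $3q$ coordinates for the variables, some possibly unused;
- two *slack* coordinates for each clause;
- $q$ *reference* coordinates.

A literal is read as plus or minus the coordinate of its variable, and $+1$ means true. For clause $j$, define $g_j$ by

$$
\langle g_j,x\rangle=(\text{sum of its literals})-(\text{sum of its slack coordinates})-(\text{mean of the reference coordinates}).
$$

Then $|g_j|^2\le12$, and Cauchy–Schwarz gives

$$
\sum_j\langle g_j,x\rangle^2\le6\Delta\sum_{i\le m}x_i^2. \tag{7}
$$

If $\varphi$ is satisfiable, some $s^*\in\{\pm1\}^m\times\{0\}^{D-m}$ is orthogonal to every $g_j$. Indeed, set all reference coordinates to $1$. Each literal sum is $-1$, $1$ or $3$, and the slack coordinates can make up the difference.

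Form a list $\mathcal P$ of exactly $2D$ vectors. It consists of $e_1,\dots,e_D$, a second copy of $e_{m+1},\dots,e_D$, the vectors $g_1,\dots,g_q$, and zeros. Put $a=2^{11}(1+2w)$. For each $p\in\mathcal P$, place stationary bumps of unit width and height $ae^{|p|^2/2}/(4D)$ at $p$ and at $-p$. Any further bumps have height zero. Take $x_0=0$, so that $J_\omega$ coincides with $F$.

This task satisfies Assumption 1 when $A\ge ae^6$. Its environment is

$$
B(x)=ae^{-|x|^2/2}\Big(1+\frac{W(x)}{2D}\Big),\qquad W(x)=\sum_{p\in\mathcal P}\chi\big(\langle p,x\rangle^2\big),\qquad\chi(y)=\cosh\sqrt y-1 .
$$

### 5.2 Decoding a Path

For $x\in\mathbb R^D$, take the signs of its first $m$ coordinates, with $\operatorname{sign}0=1$. Flip all of them if the mean of the reference signs is negative. Let $\operatorname{viol}(x)$ be the number of clauses violated by the resulting assignment. Put

$$
\Theta(x)=W(x)-m\,\chi(|x|^2/m).
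$$

**Lemma 7.** *If $|x|^2\le m$, then $\displaystyle\Theta(x)\ge\frac{|x|^4}{288\Delta m^2}\operatorname{viol}(x)$. If $\varphi$ is satisfiable, $\Theta$ vanishes on all multiples of $s^*$.*

*Proof.* The second statement follows by substitution. For the first, put $\rho=|x|/\sqrt m\le1$. We have $\chi''\ge\frac1{12}$ and $\chi(y)\ge y/2$ on $[0,\infty)$, and $\chi'\le1$ on $[0,1]$. For $i\le m$, Taylor's formula gives

$$
\chi(x_i^2)\ge\chi(\rho^2)+\chi'(\rho^2)(x_i^2-\rho^2)+\frac{\rho^2}{24}(|x_i|-\rho)^2 .
$$

The linear terms sum to $-\chi'(\rho^2)\sum_{i>m}x_i^2$. They are offset by the doubled coordinates, since $2\chi(x_i^2)\ge x_i^2$. Hence

$$
\Theta(x)\ge\frac{\rho^2}{24}\sum_{i\le m}(|x_i|-\rho)^2+\frac12\sum_j\langle g_j,x\rangle^2. \tag{8}
$$

Let $s$ be the vector of signs of the first $m$ coordinates. After the possible flip, a violated clause has literal sum $-3$, slack sum at least $-2$ and nonnegative reference mean. Thus $\langle g_j,s\rangle^2\ge1$ for each violated clause. By (7),

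$$
\rho^2\operatorname{viol}(x)\le\sum_j\langle g_j,\rho s\rangle^2\le2\sum_j\langle g_j,x\rangle^2+12\Delta\sum_{i\le m}(|x_i|-\rho)^2 .
$$

Multiply by $\rho^2/(288\Delta)$ and compare with (8). ∎

**Lemma 8.** *There is a constant $c_1\in(0,1)$ with the following property. Suppose $\varphi$ is satisfiable and the path $\xi$ has regret at most $c_1/(Dq)$. Then $\|\xi\|\le C$, and there is a time $t$ such that $\operatorname{viol}(x)<\gamma q$ whenever $|x-\xi(t)|\le D^{-3}$.*

*Proof.* The path $t\mapsto16t\,s^*/\sqrt m$ has quadratic cost $a/16$. Along it $W\le m\le D$, so its obstacle cost is at most $\frac32a\int_0^\infty e^{-128t^2}dt\le a/8$. Therefore $F(\xi)\le3a/16+1\le a/4$.

It follows that $\sup_t|\xi(t)|^2\le\|\xi\|^2\le a/2$, which is at most $m/2$ for large $q$. Since $B\ge ae^{-1/2}$ on the unit ball, it also follows that $|\xi(t)|\ge1$ for at least half of the time.

Compare $\xi$ with the path $|\xi(t)|\,s^*/\sqrt m$. This path has the same distance from the origin at each time, no larger norm, and $\Theta=0$. Thus

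$$
\frac{c_1}{Dq}\ge\frac a{2D}\int_0^1e^{-|\xi|^2/2}\,\Theta(\xi)\,dt .
$$

The integrand is nonnegative by Lemma 7. So some $t$ has $|\xi(t)|\ge1$ and $\Theta(\xi(t))\le Cc_1/q$.

The function $\Theta$ is $CD$-Lipschitz on the ball of radius $C$. Every $x$ within $D^{-3}$ of $\xi(t)$ therefore has $\frac14\le|x|^2\le m$ and $\Theta(x)\le Cc_1/q+C/D^2$. Lemma 7 gives $\operatorname{viol}(x)\le C(c_1q+1)$. This is less than $\gamma q$ for small $c_1$ and large $q$. ∎

### 5.3 Proof of Theorem 3

Let $K\ge k$, $q=q(\ell)$ and $D\ge6q$. We claim that

$$
\mathcal E(K)\le\frac{c_1}{2Dq}\quad\Longrightarrow\quad\text{3-SAT with }\ell\text{ clauses has circuits of size }K^{C}. \tag{9}
$$

*From a network to a circuit.* Fix $\mathcal G\in\mathscr G_K$. On input $\varphi$, the circuit builds the task $\omega$ of Section 5.1. At every multiple $t$ of $D^{-7}$ in $[0,1]$, it approximates $\xi(t)=\int_0^t\mathcal G(\omega)$ to within $D^{-3}/2$. It accepts if one of these approximations has $\operatorname{viol}<\gamma q$.

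This takes $K^C$ gates. The outputs of $\mathcal G$ are bounded by $K$, and there are $2^{O(q\log q)}$ formulas. By Hoeffding's inequality and a union bound, one fixed set of $K^C$ sample times approximates all the integrals for all formulas. To evaluate the network at those times, $K^C$ bits of each weight and input suffice.

The circuit never accepts the image of an unsatisfiable formula. It accepts every satisfiable $\varphi$ on which $\mathcal G$ has regret at most $c_1/(Dq)$. This follows from Lemma 8 and the bound $|\xi(t)-\xi(t')|\le C|t-t'|^{1/2}$.

*From average case to worst case.* Give any nonempty set of satisfiable formulas the uniform distribution. By the hypothesis of (9) and Markov's inequality, some network has regret at most $c_1/(Dq)$ on at least half of the set. Remove these formulas and repeat. After $O(q\log q)$ rounds, every satisfiable formula is covered. The disjunction of the resulting circuits, composed with the PCP map, proves (9).

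For (a), take $\ell=\lceil C'\log K\rceil$, with $C'$ so large that the conclusion of (9) contradicts Assumption 2. For a suitable $C$, both $6q$ and $2q/c_1$ are at most $\log K(\log\log K)^C$. In particular $D\ge6q$. The hypothesis of (9) must fail, which gives the bound.

For (b), we may assume $\delta<1$ and $p\ge3$. Take $D=\lceil q^{2/\delta}\rceil$ and $K=D^p$. For large $\ell$ the hypothesis of (9) holds, and $K$ is polynomial in $\ell$. ∎

For the lower bound in Corollary 1, either $\log K_\varepsilon(\log\log K_\varepsilon)^C>D$, or part (a) applies to $K_\varepsilon$. The proof used only that networks can be evaluated by small circuits. It therefore applies equally to pooling and attention architectures with that property.

## 6 Related Works

**Scaling laws for amortized control.** The training objective, the hypothesis class and the benchmark come from Xu, Han and Lai [1]. Their theorem covers general costs and dynamics. It can give a faster asymptotic rate than ours when $k$ is small and the optimal control is smooth. Theorem 2 instead uses the Gaussian structure to remove both the smoothness assumption and the exponential dependence on $k$.

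Lanthaler and Stuart [7] prove a curse of parametric complexity for operator classes defined by regularity alone, and avoid it for Hamilton–Jacobi equations by emulating characteristics. Proposition 1(b) and Lemma 5 follow the same principle of emulating a solver. Pan, Castellano, Shen and Mallada [8] study the trade-off between stored solutions and online computation in parametric optimization.

**Convex relaxations of obstacle avoidance.** The closest work is that of Graesdal, Amice, Parrilo and Tedrake [9]. For spherical obstacles, they identify the semidefinite relaxation with planning in a higher-dimensional space and characterize when it is exact. They also observe that one extra dimension suffices in their experiments. The lift in Section 2 and the Gram-matrix variables in Lemma 2 are that idea, applied to Gaussian costs. Mahajan et al. [10] use a related relaxation in predictive control.

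For the static problem of placing a point far from given points, Haines, Loeppky, Tseng and Wang [11] and Wang and Xia [12] prove approximation ratios that tend to $1/2$ in high dimension. Wang and Xia also prove NP-hardness. We know of no earlier gap bound of order $1/D$ for trajectories, no approximation scheme at that scale, and no matching hardness result.

**Techniques.** Several ingredients have known origins.

- The perceptron covering in Lemma 4 is due to Zhang [13]. Brandão and Harrow [14] use related nets to optimize polynomials on spheres.
- Enumerating a few nonconvex directions and solving a convex problem in the others goes back to Vavasis [15].
- Rounding with random signs in an orthogonal basis is used by Nemirovski, Roos and Terlaky [16].
- Forcing sign vectors with a quartic penalty is a standard hardness device, and Lemma 6 is the standard fast-rate argument for nonnegative losses.

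## 7 Conclusion

Among Gaussian bumps of bounded total height, the intrinsic dimension of the environment does not set the exponent of the cost of amortization. Networks of polynomial size reach excess risk $O(1/D)$, and no better power of $D$ is possible unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For a fixed target accuracy, the hardest dimensions are intermediate ones.

We have not determined the exact power of $\log K$ in the scaling law. Our bounds place it between $1/2$ and $1$. The constants in Theorem 2 grow rapidly with $A$, and, as in [1], the theorem concerns a global minimizer of the training loss. The proofs use isotropic bumps and the dynamics $\dot x=u$, so mazes and the unicycle remain open.
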